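# Uniform Smoothing Bias for the Nuclear Norm: A Partition Criterion for Multipliers and a Fourth-Power Law for Block-Constrained Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linearly constrained steepest directions in the spectral norm are found by minimizing the nuclear norm over an affine space. We bound the bias of spectral smoothing in this problem uniformly in the data and independently of the matrix dimensions. For one constraint with normal $\Theta$, the multiplier is unique for all data exactly when the singular values of $\Theta$ cannot be split into two groups with equal sums. In that case, smoothing at scale $\delta$ moves it by $O(\sqrt\delta)$, uniformly over bounded data. When both dimensions are at least $3\operatorname{rank}\Theta$, we find the worst-case coefficient up to a factor depending on the smoothing profile, and show that uniform convergence fails if a splitting exists. For constraints that annihilate a block, including rank-one normals, we also bound the direction error. For a rank-one normal and square data of norm one and large condition number $\kappa$, the worst spectral-norm error has order $\min(1,\kappa^4\delta)$ under Huber smoothing and $\min(1,\kappa^4\delta)^{2/3}$ under pseudo-Huber smoothing. The underlying estimate also covers evaluation errors, stopped bisection, and Newton–Schulz iteration.

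**Key words.** nuclear norm minimization, spectral smoothing, uniform error bound, quadratic growth, condition number, Newton–Schulz iteration

**AMS subject classifications.** 15A18, 15A60, 65F35, 90C25, 90C31

## 1. Introduction

An error law for one fixed matrix does not tell us how to choose a smoothing scale that will be used on many matrices. We study the worst case over the data, which obeys different laws.

**The direction problem.** Let $G\in\mathbb R^{m\times n}$, and let $\mathcal N\ne\{0\}$ be a linear space of constraint normals of the same size. Write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. With $\mathcal B=\{\Phi:\|\Phi\|_2\le1,\ \Phi\perp\mathcal N\}$, norm duality gives

$$
\max_{\Phi\in\mathcal B}\langle G,\Phi\rangle=\min_{Z\in\mathcal N}\|G+Z\|_* .\tag{1.1}
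$$

We call a minimizer $Z^\star$ a *multiplier* and put $A^\star=G+Z^\star$. A matrix orthogonal to $\mathcal N$ is *tangent*. Following [14], the *center* $\bar\Phi$ is the maximizer of least Frobenius norm. Throughout, $k$ is the largest rank of a matrix in $\mathcal N$.

One constraint corresponds to $\mathcal N=\mathbb R\Theta$. A *block constraint* has the form $U^T\Phi V=0$, where $U$ and $V$ have orthonormal columns. The rank-one normal of the spectral sphere optimizer [15] belongs to both classes. The tangent space of a fixed-rank manifold, used for low-rank adaptation in [3], is also given by a block constraint.

**Why fixed-data rates are insufficient.** Wang, Zhang and Xu [14] analyze a fixed line $G+\mathbb R\Theta$ at a unique minimum where exactly one one-sided derivative is zero. For a rank-one normal, they obtain direction errors of order $\delta^{2/3}$ for pseudo-Huber smoothing and $\delta$ for Huber smoothing. The constants and the ranges of validity depend on the unknown solution. Their paper ends with two questions: which bounds remain valid as the data vary, and how evaluation error should be weighed against bias and bisection error.

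The following family shows what is at stake. For small $\gamma>0$, take

$$
u=(1,1,\gamma)^T,\quad v=(1,\gamma^2-1,\gamma)^T,\quad
\Theta=uv^T,\quad G=\operatorname{diag}(1,2,0)-2\Theta .\tag{1.2}
$$

The least singular value of $G$ has order $\gamma$, so a scale $\delta\ll\gamma$ resolves its polar factor. We will see that the constrained direction is resolved only when $\delta\ll\gamma^4$. The multiplier error, in contrast, is $O(\sqrt\delta)$ uniformly in $\gamma$.

**Contributions.** We make no assumption on the rank of $A^\star$ or on the type of minimum.

1. Sections 2–3 show that uniqueness of the multiplier for all $G$ is equivalent to a global growth inequality. We compute its modulus for every single normal and every block constraint.
2. Under this uniqueness condition, Section 4 gives a uniform $\sqrt\delta$ bias bound and a $1/2$-Hölder bound under spectral-norm perturbations. For one normal and $\min(m,n)\ge3k$, both are sharp up to constant factors, and the condition is necessary for uniform convergence.
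3. For block constraints, Sections 5–6 bound the direction error through two singular values computed from the input. One inequality accounts for bias, evaluation error and tangency residual. The family (1.2) shows that the powers of the condition number are sharp.

This answers both questions for rank-one normals. For normals of higher rank, it answers them for the multiplier.

**Relation to existing analysis.** Uniqueness for a given nuclear-norm problem is studied by Hoheisel and Paquette [8], and local quadratic growth in [5, 6]. Theorem 2.2 below is a global counterpart of the alternative between flatness and quadratic contact in [14, Theorem 3.2]. For diagonal matrices, our partition criterion reduces to the classical uniqueness condition for weighted medians; see [13] for best $L^1$ approximation.

The usual smoothing estimate [12] bounds the objective error by a multiple of $\min(m,n)\delta$. We replace the dimension by $k$, using a rank inequality familiar from random matrix theory [4]. Smoothing at the scale of a perturbation to obtain a Hölder bound is an idea used for operator functions in [1]. The unconstrained polar factor has sensitivity at most of order $\kappa$ [11], and Corollary 5.3 is a constrained analogue.

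The appendices contain the two longer proofs.

## 2. Global growth of the nuclear norm

### 2.1. Data and smoothing profiles

A *contraction* is a matrix of spectral norm at most one. We write $\operatorname{skew}B=(B-B^T)/2$, and $\Pi$ for the orthogonal projection onto $\mathcal N$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

Matrices $A\in G+\mathcal N$ and $\Phi\in\mathcal B$ are both optimal in (1.1) exactly when $\langle A,\Phi\rangle=\|A\|_*$. In that case $\Phi v_i=u_i$ and $\Phi^Tu_i=v_i$ for every singular pair of $A$ with $\sigma_i>0$.

Some bounds below involve $\|A^\star\|_2$. This norm is controlled by the input:

$$
\|A^\star\|_2\le(3k+1)\|G\|_2 .\tag{2.1}
$$

Indeed, let $P,P'$ project onto the column and row spaces of $Z^\star$. Deleting off-diagonal blocks does not increase the nuclear norm, so

$$
\begin{aligned}
\|G\|_*\ge\|A^\star\|_*
&\ge\|PGP'+Z^\star\|_*+\|(I-P)G(I-P')\|_*\\
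&\ge\|Z^\star\|_*+\|G\|_*-3k\|G\|_2 .
\end{aligned}
$$

A *response* is a function $f$ with values in $[0,1]$ and $f(0)=0$. It acts on $A=\sum_i\sigma_iu_iv_i^T$ by $f[A]=\sum_if(\sigma_i)u_iv_i^T$.

A *profile* is an even convex $C^1$ function $\psi$ with $\psi(0)=0$, $|\psi'|\le1$, and

$$
M_\psi=\int_0^\infty(1-\psi'(z))\,dz<\infty .
$$

It defines the convex function $\Psi_\delta(A)=\delta\sum_i\psi(\sigma_i(A)/\delta)$. The gradient of $\Psi_\delta$ is $f[A]$ with $f(\sigma)=\psi'(\sigma/\delta)$ [9]. For $z\ge0$, Huber smoothing has $\psi'(z)=\min(z,1)$ and $M_\psi=1/2$. Pseudo-Huber smoothing has $\psi'(z)=z/\sqrt{1+z^2}$ and $M_\psi=1$.

We denote by $A_\delta$ any minimizer of $\Psi_\delta$ on $G+\mathcal N$. The smoothed direction $\Phi_\delta=\nabla\Psi_\delta(A_\delta)$ belongs to $\mathcal B$.

### 2.2. The growth modulus

For a contraction $\Phi$, define

$$
|X|_\Phi^2=\tfrac12\left(\|X\|_F^2-\operatorname{tr}\big[(\Phi^TX)^2\big]\right).
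$$

**Lemma 2.1 (Asymmetry and duality gap).** *The function $|\cdot|_\Phi$ is a seminorm bounded by $\|\cdot\|_F$, and*

$$
|X|_\Phi^2\le2\|X\|_2\big(\|X\|_*-\langle X,\Phi\rangle\big).\tag{2.2}
$$

*Proof.* Use the Halmos dilation of $\Phi$, and pad $X$ with zeros to the same size:

$$
\Omega=\begin{pmatrix}\Phi&(I-\Phi\Phi^T)^{1/2}\\(I-\Phi^T\Phi)^{1/2}&-\Phi^T\end{pmatrix},\qquad
\widehat X=\begin{pmatrix}X&0\\0&0\end{pmatrix}.
$$

The matrix $\Omega$ is orthogonal, so $B=\Omega^T\widehat X$ has the positive singular values of $X$. Direct multiplication gives

$$
\operatorname{tr}B=\langle X,\Phi\rangle,\qquad\|\operatorname{skew}B\|_F=|X|_\Phi .\tag{2.3}
$$

This proves the first assertion. Now write $B=QP$ with $Q$ orthogonal and $P\succeq0$. Then

$$
\operatorname{skew}B=\operatorname{skew}((Q-I)P),\qquad
\|(Q-I)P^{1/2}\|_F^2=2(\|B\|_*-\operatorname{tr}B).\tag{2.4}
$$

Since $\|P\|_2=\|X\|_2$, these identities imply (2.2). ∎

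The *growth modulus* of $\mathcal N$ is

$$
c=\min\{|Z|_\Phi:\ Z\in\mathcal N,\ \|Z\|_F=1,\ \Phi\in\mathcal B\}.
$$

It does not involve $G$, and it is unchanged when zero rows or columns are appended to the normals. Taking $\Phi=0$ shows that $c\le1/\sqrt2$.

**Theorem 2.2 (Global rigidity).** *For every $G$, every minimizer $A^\star$, and every $A\in G+\mathcal N$,*

$$
c^2\|A-A^\star\|_F^2\le2\|A\|_2\big(\|A\|_*-\|A^\star\|_*\big).\tag{2.5}
$$

*The multiplier is unique for every $G$ if and only if $c>0$.*

*Proof.* Lemma 2.1 gives $|A^\star|_{\bar\Phi}=0$, so $|A|_{\bar\Phi}=|A-A^\star|_{\bar\Phi}\ge c\|A-A^\star\|_F$. Tangency gives $\langle A,\bar\Phi\rangle=\|A^\star\|_*$. Thus (2.2) proves (2.5), and uniqueness follows when $c>0$.

If $c=0$, there are $\Phi\in\mathcal B$ and a nonzero $Z\in\mathcal N$ for which $B=\Omega^T\widehat Z$ is symmetric. Put $|B|=(B^2)^{1/2}$. The matrix $\Omega|B|$ has the same row and column spaces as $\widehat Z$, so it equals $\widehat G$ for some $G\in\mathbb R^{m\times n}$. For $|s|\le1$ we have $|B|+sB\succeq0$, and hence $\|G+sZ\|_*=\langle G+sZ,\Phi\rangle$. All these matrices are minimizers. ∎

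## 3. When the normals exclude flat minima

For a single normal, the modulus depends on how nearly its singular values can be balanced.

**Theorem 3.1 (Partition criterion).** *Let $\mathcal N=\mathbb R\Theta$, where $\|\Theta\|_F=1$ and $\Theta$ has positive singular values $\theta_1,\dots,\theta_k$. For $\alpha\in\{\pm1\}^k$, put $T(\alpha)=\sum_i\alpha_i\theta_i$. Then*

$$
c^2=\tfrac12\min|T(\alpha)\,T(\alpha')|,\tag{3.1}
$$

*where the minimum is over sign vectors that differ in at most two places and satisfy $T(\alpha)\ge0\ge T(\alpha')$. In particular, $c\ge\min_\alpha|T(\alpha)|/\sqrt2$, and $c>0$ exactly when no signed sum vanishes.*

*Proof.* Let $\mathcal M$ be the compact set of real $2k\times2k$ matrices with trace zero and positive singular values $\theta_1,\dots,\theta_k$. We first show that

$$
\{|\Theta|_\Phi:\Phi\in\mathcal B\}=\{\|\operatorname{skew}B\|_F:B\in\mathcal M\}.\tag{3.2}
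$$

Given $\Phi$, restrict $B=\Omega^T\widehat\Theta$ to the sum of its row and column spaces, which has dimension at most $2k$. Pad with zeros and use (2.3). Conversely, take compact singular value decompositions $B=U_B\Sigma V_B^T$ and $\Theta=U_\Theta\Sigma V_\Theta^T$. The contraction $\Phi=U_\Theta U_B^TV_BV_\Theta^T$ satisfies $\langle\Theta,\Phi\rangle=\operatorname{tr}B$ and $\operatorname{tr}[(\Phi^T\Theta)^2]=\operatorname{tr}B^2$. This proves (3.2).

A real $2\times2$ matrix $M$ with singular values $\theta,\theta'$ obeys

$$
(\operatorname{tr}M)^2+2\|\operatorname{skew}M\|_F^2=a^2,\qquad a=|\theta\pm\theta'|,\tag{3.3}
$$

where the sign is that of $\det M$. Multiplication by rotations preserves the singular values and moves the trace through $[-a,a]$.

For an admissible pair in (3.1), put $t=(T(\alpha)+T(\alpha'))/2$ and $a=(T(\alpha)-T(\alpha'))/2$, so that $|t|\le a$. Use diagonal entries $\alpha_i\theta_i$ where the signs agree. Place the remaining singular values, padded by zeros if necessary, in a $2\times2$ block with parameter $a$ and trace $-t$. By (3.3), $c^2\le(a^2-t^2)/2$. This is one inequality in (3.1).

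For the other, let $B\in\mathcal M$ minimize $\|\operatorname{skew}B\|_F^2=(1-\operatorname{tr}B^2)/2$. If $B$ is symmetric, a signed sum vanishes and both sides of (3.1) are zero.

Otherwise write $B=H+W$, with $H$ symmetric and $W\ne0$ skew. On the orthogonal group, the function $R\mapsto\operatorname{tr}(RB)$ has nonzero derivative at $I$. The Lagrange multiplier rule therefore gives $\operatorname{skew}(B^2)=\mu W$ for some real $\mu$. Equivalently, $H-\mu I/2$ anticommutes with $W$.

It follows that $H$ commutes with $W^2$. If $x$ is a common eigenvector with $Wx\ne0$, the plane spanned by $x$ and $Wx$ is invariant under both $B$ and $B^T$. By induction, $B$ is an orthogonal direct sum of a symmetric matrix and nonsymmetric $2\times2$ blocks.

Suppose there were two such blocks. Their traces lie in the interiors of their ranges, so they could be changed by small opposite amounts. For one choice of sign, this increases the sum of the squared traces, contradicting minimality by (3.3). There is therefore exactly one block. If $t$ is the trace of the symmetric summand, then $c^2=(a^2-t^2)/2$. The numbers $t+a$ and $t-a$ are an admissible pair of signed sums. ∎

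For example, a normal proportional to $I_k$ has $c^2=1/(2k)$ for odd $k$ and $c=0$ for even $k$. The running $3\times3$ normal of [14] has singular values $(\sqrt5+1)/2$, $1$ and $(\sqrt5-1)/2$. Its modulus is zero, although the particular line studied there has a unique minimum.

Block constraints attain the largest possible modulus.

**Proposition 3.2 (Block constraints).** *Let $\mathcal N=\{U\Lambda V^T:\Lambda\in\mathbb R^{k_1\times k_2}\}$, where $U,V$ have orthonormal columns. Then $k=\min(k_1,k_2)$ and $c=1/\sqrt2$. If $A\in G+\mathcal N$, $\Phi\in\mathcal B$ and $\Phi^TA$ is symmetric positive semidefinite, then*

$$
\|\Phi^TA\|_2\le2\|G\|_2 .\tag{3.4}
$$

*In particular, $\|A^\star\|_2\le2\|G\|_2$.*

*Proof.* Tangency gives $(\Phi^TU\Lambda V^T)^2=0$, which determines $c$. The matrices $\Phi^TA$ and $\Phi^TG$ have the same compressions to the range of $V$ and to its orthogonal complement. The norm of a positive semidefinite matrix is at most the sum of the norms of two complementary diagonal blocks. This gives (3.4). Finally, $\bar\Phi^TA^\star=(A^{\star T}A^\star)^{1/2}$. ∎

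Thus a matrix with one missing rectangular block always has a unique completion of least nuclear norm. Its spectral norm is at most twice that of any other completion.

## 4. The uniform multiplier bias

Smoothing may lower the objective by an amount proportional to the dimension. Only the variation of this defect along $\mathcal N$ affects the minimizer, and that variation is controlled by $k$.

**Theorem 4.1 (Uniform bias).** *Assume $c>0$, and let $\psi$ be a profile. For all $G$, all $\delta>0$ and all $A\in G+\mathcal N$,*

$$
\|A-A^\star\|_F\le\frac{\sqrt{2kM_\psi\delta\|A\|_2}}{c}
+\frac{2\|A\|_2}{c^2}\,\|\Pi\nabla\Psi_\delta(A)\|_F .\tag{4.1}
$$

*Every smoothed minimizer satisfies*

$$
\|A_\delta-A^\star\|_F\le\frac{\sqrt{2kM_\psi\delta\|A^\star\|_2}}{c}+\frac{2kM_\psi\delta}{c^2}.\tag{4.2}
$$

*Proof.* The defect $d(\sigma)=\sigma-\delta\psi(\sigma/\delta)$ is nondecreasing and takes values in $[0,M_\psi\delta]$. Since $A-A^\star$ has rank at most $k$, interlacing gives $\sigma_{i+k}(A)\le\sigma_i(A^\star)$. Hence

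$$
\sum_id(\sigma_i(A))-\sum_id(\sigma_i(A^\star))\le kM_\psi\delta .
$$

Put $x=\|A-A^\star\|_F$ and $r=\|\Pi\nabla\Psi_\delta(A)\|_F$. Convexity gives $\Psi_\delta(A)-\Psi_\delta(A^\star)\le rx$. Adding these inequalities and using (2.5), we obtain

$$
c^2x^2\le2\|A\|_2(kM_\psi\delta+rx).
$$

This implies (4.1). For (4.2), use $r=0$ and $\|A_\delta\|_2\le\|A^\star\|_2+x$. ∎

The right side of (4.1) can be evaluated at a trial point. An error of spectral norm $\varepsilon$ in the computed gradient changes its projected Frobenius norm by at most $\sqrt k\,\varepsilon$.

To state sharpness, fix a normal with $\|\Theta\|_F=1$. Consider all lines $A^\star+\mathbb R\Theta$ on which $A^\star$ is a minimizer and $\|A^\star\|_2\le1$. Let $b(\delta)$ be the supremum, over these lines, of the distance between the exact and the smoothed sets of minimizers.

**Theorem 4.2 (Worst-case classification).** *Let $\Theta$ have rank $k$, with $\|\Theta\|_F=1$ and $\min(m,n)\ge3k$. For a profile $\psi$, let $z_\psi>0$ solve $z+\psi'(z)=1$. If $c>0$, then*

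$$
z_\psi\le\liminf_{\delta\downarrow0}\frac{c\,b(\delta)}{\sqrt{k\delta}}
\le\limsup_{\delta\downarrow0}\frac{c\,b(\delta)}{\sqrt{k\delta}}\le\sqrt{2M_\psi}.\tag{4.3}
$$

*If $c=0$, then $\liminf_{\delta\downarrow0}b(\delta)>0$.*

The upper bound is (4.2). Appendix A constructs lines on which $k$ singular values pass slowly through zero while the other singular values contribute as little curvature as possible.

The endpoints in (4.3) are $1/2$ and $1$ for Huber smoothing. They lie in $[1/2,\sqrt2]$ for pseudo-Huber smoothing. Thus the profile, which determines the exponent on a fixed boundary line, affects only the coefficient in the worst case.

The same modulus controls perturbations of the data.

**Theorem 4.3 (Hölder stability).** *Assume $c>0$. Let $Z^\star$ and $Z'$ be the multipliers for $G$ and $G+E$, and put $\zeta=k\|E\|_2/c^2$. Then*

$$
\|Z'-Z^\star\|_F\le5\sqrt{\zeta\|A^\star\|_2}+26\zeta .\tag{4.4}
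$$

A direct use of (2.5) would involve $\|E\|_*$, which can exceed $\|E\|_2$ by a dimension factor. Appendix B removes this loss.

For Huber smoothing, $A_\delta-\delta\Phi_\delta$ has singular values $(\sigma_i-\delta)_+$, and its pairing with $\Phi_\delta$ equals its nuclear norm. Consequently,

$$
\text{the Huber multiplier and direction solve (1.1) exactly for }G-\delta\Phi_\delta .\tag{4.5}
$$

In the setting of Theorem 4.2 with $c>0$, the leading term of (4.4) is therefore sharp within a factor of ten.

## 5. The direction under a block constraint

In this section and the next, $\mathcal N$ is as in Proposition 3.2 and $\|G\|_2=1$, unless stated otherwise. Let $\gamma_L$ and $\gamma_R$ be the least positive singular values of $(I-UU^T)G$ and $G(I-VV^T)$. Use the value $1$ for a zero matrix. Define

$$
K=(\gamma_L\gamma_R)^{-1}\ge1 .
$$

This number is finite for every shape and rank of $G$. If $G$ is square and invertible with condition number $\kappa$, then $K\le\kappa^2$.

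Put $\mathcal Y=\operatorname{range}U+\operatorname{range}G$ and $\mathcal X=\operatorname{range}V+\operatorname{range}G^T$. Let $\mathcal P\Phi=P_{\mathcal Y}\Phi P_{\mathcal X}$ be the orthogonal compression to these spaces. It fixes every $A\in G+\mathcal N$. Since $Ax=Gx$ when $V^Tx=0$, every such $A$ satisfies

$$
\|Ax\|\ge\gamma_R\|x\|\qquad(x\in\mathcal X,\ V^Tx=0).\tag{5.1}
$$

The corresponding bound for $A^T$ holds on $\mathcal Y$, with $U$ and $\gamma_L$.

Compression preserves feasibility and the objective, and it strictly reduces the Frobenius norm of any matrix that it changes. Hence $\mathcal P\bar\Phi=\bar\Phi$.

**Lemma 5.1 (Growth around the center).** *Every contraction $\Phi$ satisfies*

$$
\|\mathcal P\Phi-\bar\Phi\|_F\le K\left(8\sqrt{\|A^\star\|_*-\langle A^\star,\Phi\rangle}+9\|U^T\Phi V\|_F\right).\tag{5.2}
$$

*Proof.* Let $g_1$ be the quantity under the square root. Put $\Delta=\Phi-\bar\Phi$ and $\Delta_0=\mathcal P\Delta$. Summing over the positive singular values of $A^\star$, and using $\|A^\star\|_2\le2$, we get

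$$
\|\Delta A^{\star T}\|_F^2=\sum_i\sigma_i^2\|\Phi v_i-u_i\|^2
\le2\sum_i\sigma_i^2(1-u_i^T\Phi v_i)\le4g_1 .
$$

Likewise $\|A^{\star T}\Delta\|_F^2\le4g_1$. Both bounds pass to $\Delta_0$.

For $x\in\mathcal X$, apply (5.1) to $(I-VV^T)x$. This gives $\gamma_R\|x\|\le\|A^\star x\|+3\|V^Tx\|$. Use this inequality on the rows of $\Delta_0$, and its left counterpart on the columns of $\Delta_0V$:

$$
\begin{aligned}
\gamma_R\|\Delta_0\|_F&\le2\sqrt{g_1}+3\|\Delta_0V\|_F,\\
\gamma_L\|\Delta_0V\|_F&\le2\sqrt{g_1}+3\|U^T\Phi V\|_F .
\end{aligned}
$$

Substitution and $\gamma_L\le1$ prove (5.2). ∎

In particular, the optimal direction is unique when $G$ is square and invertible. We next combine growth of the direction with growth of the multiplier, which removes $A^\star$ from the right side.

**Theorem 5.2 (Global error bound).** *Let $A=G+E+Z$, with $Z\in\mathcal N$ and $\|A\|_2\le5$, and let $\Phi$ be a contraction. Put*

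$$
\eta=K\|E\|_F+\|U^T\Phi V\|_F+\sqrt{\|A\|_*-\langle A,\Phi\rangle}+K^{-1}\|\Phi-\mathcal P\Phi\|_F .
$$

*Then $\|\Phi-\bar\Phi\|_F\le81K\eta$ and $\|Z-Z^\star\|_F\le47\eta$.*

*Proof.* Write $\Delta=\Phi-\bar\Phi$ and $S=Z-Z^\star$. Abbreviate

$$
r=\|U^T\Phi V\|_F,\qquad e=\|A\|_*-\langle A,\Phi\rangle,\qquad w=\|\Phi-\mathcal P\Phi\|_F .
$$

The gaps $g_1=\|A^\star\|_*-\langle A^\star,\Phi\rangle$ and $g_2=\|A\|_*-\langle A,\bar\Phi\rangle$ are nonnegative. Their sum is

$$
g=e+\langle E+S,\Delta\rangle\le e+\|E\|_F\|\Delta\|_F+r\|S\|_F .\tag{5.3}
$$

Since $S=A-A^\star-E$ and $|A^\star|_{\bar\Phi}=0$, Lemma 2.1 gives $\|S\|_F/\sqrt2\le\sqrt{10g_2}+\|E\|_F$. Together with Lemma 5.1, this yields

$$
\|S\|_F\le5\sqrt g+2\|E\|_F,\qquad\|\Delta\|_F\le8K\sqrt g+9Kr+w .\tag{5.4}
$$

Insert (5.4) in (5.3):

$$
g\le8\eta\sqrt g+e+11K\|E\|_Fr+\|E\|_Fw\le8\eta\sqrt g+6\eta^2 .
$$

Thus $\sqrt g\le9\eta$, and (5.4) gives both conclusions. ∎

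**Corollary 5.3 (Perturbation of the center).** *Let $\|E\|_2\le1$, and let $\bar\Phi',\gamma_L',\gamma_R'$ belong to $G'=G+E$, without renormalization. Then*

$$
\|\bar\Phi'-\bar\Phi\|_F\le81\left(K^2+1/\gamma_L'+1/\gamma_R'\right)\|E\|_F .
$$

*If $G$ is square and invertible, then $\|\bar\Phi'-\bar\Phi\|_F\le81\kappa^4\|E\|_F$.*

*Proof.* Apply Theorem 5.2 to the exact solution for $G'$. Its minimizing matrix has norm at most $4$, and the two middle terms of $\eta$ vanish. If $G$ is invertible, the last term vanishes as well.

In general, put $H=(I-UU^T)G'$. The columns of $\bar\Phi'$ lie in the range of the projector $UU^T+HH^\dagger$, and $(I-P_{\mathcal Y})H=(I-P_{\mathcal Y})E$. Hence $\|(I-P_{\mathcal Y})\bar\Phi'\|_F\le\|E\|_F/\gamma_L'$. The same argument for rows completes the bound on $\|\bar\Phi'-\mathcal P\bar\Phi'\|_F$. ∎

**Example 5.4 (A rank-two normal).** Some restriction on the constraint is needed. Take $\Theta=\operatorname{diag}(2,1,0)$, for which $c>0$, and $G_t=\operatorname{diag}(2,1+t,1)$. For small $t\ne0$, the unique optimal direction is $\operatorname{diag}(-\tfrac12\operatorname{sgn}t,\operatorname{sgn}t,1)$. At fixed $\delta$, the Huber and pseudo-Huber directions solve strongly concave problems and are continuous in $t$. Their worst error is therefore at least one for every $\delta$, although $G_t$ remains well conditioned.

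## 6. Recovery from inexact spectral evaluations

### 6.1. The total error

Consider any response $f$ on $[0,5]$. It need not be monotone or continuous. For $0<\tau\le5$, define

$$
\omega(\tau)=\sup_{\tau\le\sigma\le5}\sigma(1-f(\sigma)).
$$

**Theorem 6.1 (Error budget).** *Let $A\in G+\mathcal N$ satisfy $\|A\|_2\le5$. Suppose a computed matrix obeys*

$$
\|\widetilde\Phi-f[A]\|_2\le\varepsilon_{\rm ev},\qquad\|U^T\widetilde\Phi V\|_2\le\varepsilon_{\rm res}.
$$

*Then, for every $0<\tau\le5$,*

$$
\|\widetilde\Phi-\bar\Phi\|_2\le163\sqrt k\left(K^2\tau+K\sqrt{\omega(\tau)}+K\varepsilon_{\rm ev}+K\varepsilon_{\rm res}\right).\tag{6.1}
$$

*Proof.* Write $\omega=\omega(\tau)$. The left side is at most $2+\varepsilon_{\rm ev}$, so we may assume $K^2\tau<1$ and $K^2\omega<1$.

At most $k$ positive singular values of $A$ lie below $1/K$. Indeed, their right singular vectors span a subspace of $\mathcal X$, and by (5.1) the map $V^T$ is injective on this subspace. Its dimension is therefore at most $k_2$. The left singular vectors give the bound $k_1$.

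Obtain $A'$ from $A$ by deleting the singular values below $\tau$. Obtain $\Phi'$ from $f[A]$ by raising the coefficient to one whenever $\sigma_i\ge1/K$. Then $\mathcal P\Phi'=\Phi'$, and

$$
\|A'-A\|_F\le\sqrt k\,\tau,\qquad
\|A'\|_*-\langle A',\Phi'\rangle\le k\omega,\qquad
\|\Phi'-f[A]\|_2\le K\omega\le\sqrt\omega .
$$

The matrix $U^T\Phi'V$ has rank at most $k$. Thus Theorem 5.2 applies to $(A',\Phi')$ with $E=A'-A$ and

$$
\eta\le\sqrt k\,(K\tau+2\sqrt\omega+\varepsilon_{\rm ev}+\varepsilon_{\rm res}).
$$

Adding $\|\widetilde\Phi-\Phi'\|_2\le\sqrt\omega+\varepsilon_{\rm ev}$ proves (6.1). ∎

Projection and rescaling, as in [14], restore exact feasibility. The matrix

$$
(\widetilde\Phi-\Pi\widetilde\Phi)/(1+\varepsilon_{\rm ev}+\varepsilon_{\rm res})
$$

belongs to $\mathcal B$ and is within $\varepsilon_{\rm ev}+2\varepsilon_{\rm res}$ of $\widetilde\Phi$ in spectral norm.

Theorem 6.1 also applies to the Newton–Schulz iteration $X\mapsto X(3I-X^TX)/2$ [7]. Started at $A/5$ and run for $j$ steps, it has response $f_j(\sigma)=p^{\circ j}(\sigma/5)$, where $p(x)=x(3-x^2)/2$. On $[0,1]$ we have $0\le p'\le3/2$ and

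$$
1-p(x)=(1-x)^2(1+x/2)\le(1-x)^{3/2}.
$$

We assign this response the scale $\delta=5(2/3)^j$. It is then $1/\delta$-Lipschitz and satisfies

$$
1-\exp(-\sigma/\delta)\le f_j(\sigma)\le\sigma/\delta .\tag{6.2}
$$

**Corollary 6.2 (Uniform direction rates).** *Put $\xi=K^2\delta$ and assume $\xi\le1/3$. Let $A\in G+\mathcal N$ be such that $f[A]$ is tangent. For Newton–Schulz, assume also $\|A\|_2\le5$. Then $\|f[A]-\bar\Phi\|_2$ is at most an absolute constant times the following quantity.*

| Response | Bound |
|---|---|
| Huber | $\sqrt k\,\xi$ |
| Pseudo-Huber | $\sqrt k\,\xi^{2/3}$ |
| Profile with $1-\psi'(z)\le z^{-\rho}$ for $z>0$, where $\rho>1$ | $\sqrt k\,\xi^{\rho/(\rho+1)}$ |
| Newton–Schulz | $\sqrt k\,\xi\log(1/\xi)$ |

*Proof.* The listed profiles satisfy $\sigma(1-f(\sigma))\le\delta$, so (3.4) gives $\|A\|_2\le2+\delta$. Thus (6.1) applies in every case.

For Huber, take $\tau=\delta$, which gives $\omega=0$. For a polynomial tail, use $\omega(\tau)\le\delta^\rho\tau^{1-\rho}$ and take $K^2\tau=\xi^{\rho/(\rho+1)}$. Pseudo-Huber is covered by $\rho=2$. For Newton–Schulz, take $\tau=\delta\log(1/\xi)$. Then (6.2) gives $\omega(\tau)\le\tau\xi$. ∎

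For a rank-one normal and a target error $\varepsilon$, it suffices to make both $\varepsilon_{\rm ev}$ and $\varepsilon_{\rm res}$ a small multiple of $\varepsilon/K$. The scale should be a small multiple of $\varepsilon/K^2$ for Huber, and of $\varepsilon^{3/2}/K^2$ for pseudo-Huber.

### 6.2. Sharpness of the fourth power

**Theorem 6.3 (Matching lower bounds).** *Take the family (1.2), with $G$ rescaled to norm one and $\gamma$ sufficiently small. Then $K^2\asymp\kappa^4\asymp\gamma^{-4}$. For every scale $\delta$, every tangent output $f[A]$ on this line satisfies*

$$
\|f[A]-\bar\Phi\|_2\gtrsim
\begin{cases}
\min(1,\kappa^4\delta)&\text{for Huber, and for Newton–Schulz with }\|A\|_2\le5,\\
\min(1,\kappa^4\delta)^{2/3}&\text{for pseudo-Huber.}
\end{cases}
$$

*Proof.* The matrix $G$ in (1.2) is within $O(\gamma)$ of a rank-one matrix of norm $5$. We may therefore work without rescaling, at the cost of a constant factor in $\delta$.

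Put $A^\star=\operatorname{diag}(1,2,0)$. Then

$$
\det(A^\star+s\Theta)=2\gamma^2s .\tag{6.3}
$$

Thus $\sigma_2(G)=O(\gamma)$ and $\sigma_2(G)\sigma_3(G)\asymp\gamma^2$, so $\kappa\asymp1/\gamma$. On $v^\perp$, the matrix $G$ agrees with $A^\star$. The least singular value of $\operatorname{diag}(1,1,0)$ on that plane is $\gamma/\|v\|$. Hence $\gamma_R\asymp\gamma$, and similarly $\gamma_L\asymp\gamma$.

The matrix $\operatorname{diag}(1,1,-1)$ is tangent and certifies that $A^\star$ is a minimizer. Since $G$ is invertible, it is the unique optimal direction $\bar\Phi$.

Let $A=A^\star+s\Theta$ have singular values $\sigma_1\ge\sigma_2\ge\sigma_3$. Put $z=\sigma_3/\delta$ and $e=1-f(\sigma_3)$. Because $\bar\Phi$ is orthogonal, $\|f[A]-\bar\Phi\|_2\ge e$. All three responses satisfy

$$
f(\sigma)\le\sigma/\delta,\qquad\sigma(1-f(\sigma))\le\min(\delta,\delta^2/\sigma).
$$

Tangency gives $\langle A,f[A]\rangle\le\|A^\star\|_*$. By (2.5),

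$$
\frac{s^2}{1+|s|}\lesssim\sum_{i=1}^3\sigma_i(1-f(\sigma_i))\le3\delta .\tag{6.4}
$$

For $\delta$ below an absolute constant $\delta_0$, it follows that $|s|\le1$ and $\sigma_2\ge1/2$. Then (6.3) gives $\sigma_3\le8\gamma^2|s|$, while (6.4) gives $s^2\lesssim\sigma_3e+\delta^2$. Therefore

$$
z\lesssim\frac{\gamma^4}{\delta}\,e+\gamma^2 .
$$

For Huber and Newton–Schulz, combine this with $e\ge1-z$. For pseudo-Huber, combine it with $e\ge1/(2(1+z^2))$. These give the stated bounds.

If $\delta>\delta_0$, restriction to $v^\perp$ shows that $\sigma_3\lesssim\gamma$ for every $s$. Hence $e\ge1/2$ for small $\gamma$. ∎

By (4.5), the Huber bound shows that $\kappa^4$ is also sharp in Corollary 5.3. The fourth power is thus a property of the exact direction problem.

The factors $K$ multiplying the last two terms of (6.1) are sharp as well. At $A^\star$, the Huber output for all small $\delta$ is $\operatorname{diag}(1,1,0)$. Its error is one, and its residual has order $1/K$. An evaluation error of that order can make it exactly tangent.

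### 6.3. The required Newton–Schulz depth

**Corollary 6.4 (Depth under one rank-one constraint).** *Let $G$ be square, with norm one and condition number $\kappa<\infty$. Let $\Theta=uv^T$ for unit vectors $u,v$, and let $0<\varepsilon\le1/2$. In exact arithmetic, Newton–Schulz evaluations of depth*

$$
j=4\log_{3/2}\kappa+O(\log(1/\varepsilon))
$$

*and $O(\log(\kappa/\varepsilon))$ bisection steps on $[-4,4]$ produce a feasible direction within $\varepsilon$ of $\bar\Phi$ in spectral norm.*

*Conversely, there is an absolute $\varepsilon_0>0$ with the following property. On the family in Theorem 6.3, a tangent output $f_j[A]$ with $\|A\|_2\le5$ and error at most $\varepsilon_0$ requires $j\ge4\log_{3/2}\kappa-O(1)$.*

*Proof.* Put $A=G+\lambda uv^T$ and $h(\lambda)=u^Tf_j[A]v$, and assume $\delta<1$. On $[-4,4]$ we have $\|A\|_2\le5$.

At either endpoint, the positive semidefinite matrix $P=f_j[A]^TA$ has norm at least $3-\delta$. Its compression to $v^\perp$ has norm at most one, so $v^TPv\ge2-\delta$. Hence

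$$
\lambda h(\lambda)=v^TPv-v^Tf_j[A]^TGv\ge1-\delta>0\qquad(\lambda=\pm4).
$$

The interval therefore brackets a zero. A real response has the same Lipschitz constant in Frobenius norm as it has on scalars [2], so $h$ is $1/\delta$-Lipschitz. After $N$ bisections, the midpoint has residual at most $4\cdot2^{-N}/\delta$.

Take $\delta$ to be a small multiple of $\varepsilon^2/\kappa^4$, and make the residual a small multiple of $\varepsilon/\kappa^2$. Apply (6.1) with the choice of $\tau$ in Corollary 6.2, and then restore feasibility. The converse is Theorem 6.3. ∎

By (6.2), depth $\log_{3/2}\kappa+O(1)$ approximates the unconstrained polar factor to any fixed accuracy. For this iteration, one rank-one constraint therefore multiplies the leading worst-case depth by four.

## 7. Concluding remarks

The multiplier and the direction have different uniform error laws. The multiplier is governed by a modulus of the constraint space, which for one normal is determined by signed sums of singular values. Under a block constraint this modulus is always maximal, but the direction can have sensitivity of order $\kappa^4$.

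Example 5.4 shows that direction bounds for normals of higher rank need a different measure of conditioning. It also remains open whether the factor $\sqrt k$ is necessary in the spectral-norm bound (6.1).

## Appendix A. Construction of the worst-case lines

*Proof of Theorem 4.2.* Replacing $\Phi$ by $a\Phi$, for $0\le a\le1$, shows that the set in (3.2) contains $[c,1/\sqrt2]$. Along any sequence $\delta\to0$, choose positive numbers $t=t(\delta)$ in this interval such that

$$
\ell=\sqrt{k\delta}/t\longrightarrow0 .
$$

We will prove that

$$
b(\delta)\ge(z_\psi-o(1))\,\ell .\tag{A.1}
$$

Constants in this appendix may depend on $\Theta$.

*The line.* Choose $B=U_B\Sigma V_B^T\in\mathcal M$ with $\|\operatorname{skew}B\|_F=t$. Put $\beta=t\sqrt{\delta/k}$, so that $\beta\ell=\delta$. In particular, $\beta\to0$ and $\delta=o(\beta)$. Set

$$
D=(\beta\Sigma^{-1})^{1/2},\qquad C=(I-D^2)^{1/2},\qquad R=\exp(\vartheta\,t^{-1}\operatorname{skew}B),
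$$

where $\vartheta$ is chosen below. Define

$$
\Theta'=\begin{pmatrix}RU_BC\\D\end{pmatrix}\Sigma\begin{pmatrix}V_BC\\D\end{pmatrix}^{T},\qquad
A^\star=\operatorname{diag}(I_{2k},0_k).
$$

The outer factors have orthonormal columns. After padding to size $m\times n$, orthogonal changes of bases therefore take $\Theta'$ to $\Theta$. It suffices to study $A^\star+s\Theta'$.

The diagonal blocks of $\Theta'$ are $B'=R(B-\beta U_BV_B^T)$ and $\beta I_k$. Its off-diagonal blocks are $O(\sqrt\beta)$. Since $\operatorname{tr}B=0$,

$$
\operatorname{tr}B'=-\vartheta t+O(\vartheta^2+\beta).
$$

Evaluate this at $\vartheta=\pm L\sqrt\delta$, with $L$ large and fixed. The intermediate value theorem gives $\vartheta=O(\sqrt\delta)$ with $\operatorname{tr}B'=k\beta$. Because $\sqrt\delta=o(t)$, we also have $\|\operatorname{skew}B'\|_F=t(1+o(1))$.

The contraction $\operatorname{diag}(I_{2k},-I_k)$ is now tangent. It certifies that $A^\star$ is a minimizer.

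*The limiting objectives.* Fix $z\in\mathbb R$ and put $s=z\ell$. We use the following estimate [10]. If the diagonal blocks of a symmetric two-by-two block matrix have spectra at distance $d>0$, deleting an off-diagonal block of norm $w$ changes each ordered eigenvalue by at most $w^2/d$.

Apply this to the symmetric dilation of $A^\star+s\Theta'$, whose spectral clusters lie near $\pm1$ and $0$. Deleting the off-diagonal blocks changes each singular value by $O(\ell^2\beta)=o(\delta)$.

The small block has $k$ singular values equal to $\delta|z|$. For the large block, write $I+sB'=QP$, where $Q-I$ and $P-I$ are $O(s)$. The symmetric part of $Q-I$ is $-(Q-I)^T(Q-I)/2$. Hence

$$
s\operatorname{skew}B'=Q-I+O(|s|\,\|Q-I\|_F).
$$

The second identity in (2.4) now gives

$$
\begin{aligned}
\|I+sB'\|_*&=2k+sk\beta+\tfrac12s^2t^2(1+o(1))\\
&=2k+k\delta(z+z^2/2)+o(\delta).
\end{aligned}
$$

Each large singular value has smoothing defect $M_\psi\delta+o(\delta)$, which cancels when the value at $z=0$ is subtracted.

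After this subtraction and division by $k\delta$, the exact and smoothed objectives converge pointwise to

$$
z+\tfrac12z^2+|z|\qquad\text{and}\qquad z+\tfrac12z^2+\psi(z).
$$

These functions have the unique minimizers $0$ and $-z_\psi$. All the objectives are convex, so their sets of minimizers converge to these two points. This proves (A.1).

*Conclusion.* If $c>0$, take $t=c$ to obtain the lower bound in (4.3).

If $c=0$, suppose that $b(\delta)\to0$ along a sequence. Choose $t$ so that $\ell=\max(\sqrt{b(\delta)},\delta^{1/4})$. This choice is admissible, because both $t$ and $\ell$ tend to zero. But $b(\delta)/\ell\to0$, contradicting (A.1). ∎

## Appendix B. Perturbations measured in the spectral norm

*Proof of Theorem 4.3.* Assume $E\ne0$, and use pseudo-Huber smoothing with $\delta=\|E\|_2$. For $0\le t\le1$, let $Z_t$ be the smoothed multiplier for $G+tE$. It minimizes the nuclear norm of

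$$
X_t=\begin{pmatrix}G+tE+Z_t\\ \delta I_n\end{pmatrix}.
$$

We regard $E$ and the elements of $\mathcal N$ as padded by $n$ zero rows.

*The Hessian.* Write $X_t=QP$, with $Q^TQ=I$ and $P\succeq\delta I$. The nuclear norm is smooth near $X_t$, with gradient $Q$. Differentiating the polar decomposition gives its Hessian:

$$
\mathcal H(Z)=QY+(I-QQ^T)ZP^{-1},\qquad PY+YP=W:=Q^TZ-Z^TQ .
$$

In particular,

$$
\langle Z,\mathcal H(Z)\rangle=\tfrac12\langle W,Y\rangle+\|(I-QQ^T)ZP^{-1/2}\|_F^2 .\tag{B.1}
$$

Theorem 2.2 applies to the padded problem and gives

$$
\langle Z,\mathcal H(Z)\rangle\ge c^2\|Z\|_F^2/\|X_t\|_2\qquad(Z\in\mathcal N).\tag{B.2}
$$

Thus $Z_t$ is smooth in $t$, by the implicit function theorem.

*A nuclear-norm estimate.* For $Z\in\mathcal N$, the matrix $W$ has rank at most $2k$, and $Y=\int_0^\infty e^{-sP}We^{-sP}\,ds$. Work in an eigenbasis of $P$, with eigenvalues $p_i\ge\delta$. The Cauchy–Schwarz inequality with weight $e^{2\delta s}$ yields

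$$
\begin{aligned}
\|Y\|_*&\le\sqrt{2k}\int_0^\infty\|e^{-sP}We^{-sP}\|_F\,ds\\
&\le\sqrt{\frac k\delta}\left(\sum_{i,j}\frac{W_{ij}^2}{2(p_i+p_j)-2\delta}\right)^{1/2}
\le\sqrt{\frac k\delta}\,\langle W,Y\rangle^{1/2}.
\end{aligned}
$$

The other term of $\mathcal H(Z)$ has rank at most $k$. Its nuclear norm is at most $\sqrt{k/\delta}\,\|(I-QQ^T)ZP^{-1/2}\|_F$. By (B.1),

$$
\|\mathcal H(Z)\|_*^2\le\frac{3k}{\delta}\langle Z,\mathcal H(Z)\rangle .\tag{B.3}
$$

*Motion of the multiplier.* Differentiate the tangency equation and pair it with $\dot Z_t$:

$$
\langle\dot Z_t,\mathcal H(\dot Z_t)\rangle=-\langle E,\mathcal H(\dot Z_t)\rangle\le\delta\|\mathcal H(\dot Z_t)\|_* .
$$

By (B.3), the left side is at most $3k\delta$. Then (B.2) gives $\|\dot Z_t\|_F^2\le3\zeta\|X_t\|_2$.

Let $x$ be the largest Frobenius distance from $Z^\star$ to $Z'$ or to any $Z_t$, and put $M=\|A^\star\|_2+2\delta+x$. Then $\|X_t\|_2\le M$ for all $t$. By (4.1), each of the distances $\|Z_0-Z^\star\|_F$ and $\|Z_1-Z'\|_F$ is at most $\sqrt{2\zeta M}$. Therefore

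$$
x\le(2\sqrt2+\sqrt3)\sqrt{\zeta M}.
$$

Since $2\delta\le\zeta$, this gives $x^2\le21\zeta(\|A^\star\|_2+\zeta+x)$. Solving for $x$ proves (4.4). ∎
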